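\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WELF}{\mathrm{WELF}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\vwin}{v_{\mathrm{win}}}

\begin{document}
\title{Welfare Guarantees for First Price Auctions\\ under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper measures how much independence the single-item first price auction needs in order to be efficient. In Bayes-Nash equilibrium, the worst-case fraction of the optimal welfare is $1-1/e\approx .632$ when private values are arbitrarily correlated, and $1-1/e^2\approx .865$ when they are mutually independent. We prove that pairwise independence already guarantees $.69$, and that it cannot guarantee $.713$. For $k$-wise independent values, we prove that the worst case falls short of $1-1/e^2$ by between $c^k/k!$ and $C^k/k!$, for absolute constants $c,C>0$. No fixed order of independence gives the full guarantee, but the shortfall vanishes faster than exponentially in $k$, however many bidders there are. The guarantees cover all equilibria, monotone or not, and require no regularity beyond finite expected values.
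\end{abstract}

\section{Introduction}

Worst-case analysis has produced two exact welfare guarantees for the single-item first price auction. If private values may be correlated, every Bayes-Nash equilibrium obtains a $1-1/e$ fraction of the optimal welfare \citep{ST13}, and this is tight \citep{S14}. \citet{HTW18} discovered that independence changes the answer, and proved a guarantee of $.743$ for mutually independent values. \citet{JL23} later showed that the right constant in that case is $1-1/e^2$.

Independence thus removes almost two thirds of the worst-case loss. Mutual independence, however, is a demanding hypothesis, since it prescribes the joint law of all the values at once. The known proofs use it to write a winning probability as a product over opponents, and to ensure that a bidder faces the same competition whatever her value. Both properties can fail even when every small group of bidders is exactly independent. We ask how much of the improvement survives.

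Call the values \emph{$k$-wise independent} if every set of at most $k$ of them is mutually independent. Let $\PoA_k$ be the infimum of the ratio of equilibrium welfare to optimal welfare. The infimum ranges over all numbers of bidders, all $k$-wise independent priors with finite positive optimal welfare, all tie-breaking rules, and all Bayes-Nash equilibria. Thus $\PoA_1=1-1/e$. We know of no better guarantee for any fixed $k$. We prove the following two theorems.

\begin{theorem}\label{thm:pair}
With pairwise independent values, every Bayes-Nash equilibrium of the first price auction obtains at least a $.69$-fraction of the optimal welfare. Some such equilibria obtain less than a $.713$-fraction. That is, $.69\le\PoA_2<.713$.
\end{theorem}

\begin{theorem}\label{thm:kwise}
There are absolute constants $c,C>0$ such that for every $k\ge2$,
\[
1-\frac1{e^2}-\frac{C^k}{k!}\;\le\;\PoA_k\;\le\;1-\frac1{e^2}-\frac{c^k}{k!}.
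\]
\end{theorem}

By Theorem~\ref{thm:pair}, pairwise independence is enough to pass $1-1/e$, though not enough to reach $.743$. By Theorem~\ref{thm:kwise}, the order of independence that is necessary and sufficient for a guarantee of $1-1/e^2-\zeta$ is $(1+o(1))\ln(1/\zeta)/\ln\ln(1/\zeta)$ as $\zeta\to0$. It does not grow with the number of bidders or the range of values. We do not determine $\PoA_2$ exactly. Our constant $C$ is large, so the guarantee in Theorem~\ref{thm:kwise} is informative only for large $k$.

\subsection{Approach}

Both guarantees rest on lower bounds for the values of agents who bid high.

Under pairwise independence, an agent's value tells her nothing about the expected \emph{number} of opposing bids in an interval. This number limits the winning probability she would give up by shading her bid across the interval. Near the top of the bid distribution, therefore, agents can bid close to their values only if their bids are bunched together, and bunching raises revenue above what the standard proof accounts for. We run the standard argument below a carefully chosen price, and trade revenue against utility above it.

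Under $k$-wise independence we compare the auction with one in which the same types are drawn independently. The error in the probability that nobody bids above a given level can be as large as $2^{-k-1}$, which is too much for Theorem~\ref{thm:kwise}. It is only $e^{O(k)}/k!$ at levels with a bounded expected number of higher bids. We show that best response confines all high-valued agents to such levels, and that the remaining losses are covered by slack in the $1-1/e^2$ bound. The comparison auction is not in equilibrium, so we cannot quote \citet{JL23}. We instead adapt the short proof of \citet{CJLT26}, replacing the equilibrium structure it relies on by a two-agent comparison in the style of \citet{HTW18}.

\subsection{Structure}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:warmup} proves the $1-1/e$ bound in a form that we reuse. Sections~\ref{sec:pairvalues} and~\ref{sec:pairproof} treat pairwise independence, and Sections~\ref{sec:kvalues} and~\ref{sec:kproof} treat $k$-wise independence. Three lemmas that involve no game theory are proved in the appendix.

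\section{Related Work}\label{sec:related}

Most welfare guarantees for auctions come from the smoothness framework of \citet{R15} and \citet{ST13}; see the survey of \citet{RST17}. For a single item, smoothness does not use independence, so it stops at the correlated example of \citet{S14}. In that example one strong agent faces two weak agents with equal values. Our pairwise independent example hides such pairs in a large crowd.

For mutually independent values, \citet{HHT14} gave an equilibrium with ratio about $.869$, \citet{HTW18} proved the first guarantee above $1-1/e$, and \citet{JL23} closed the gap. \citet{CJLT26} gave a much shorter proof of the tight guarantee. We borrow their potential function and their way of removing the conditioning on the winning bid. Our $k$-wise independent examples perturb the worst case of Jin and Lu. \citet{T26} bound welfare when the prior is close to a product in total variation distance. That hypothesis does not cover ours, since a $k$-wise independent prior can be at distance nearly one from the product of its marginals.

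Limited independence has been studied for posted prices and prophet inequalities \citep{CGLW21,DKP24,AW26}, and for the revenue of truthful auctions \citep{GW24}. In those settings the agents' behavior does not depend on the correlation, whereas equilibrium bids in a first price auction do. Approximating product probabilities by truncated inclusion--exclusion is a standard device; see \citet{EGLNV92}.

\section{Technical Preliminaries}\label{sec:prelims}

One item is sold to $n\ge 2$ risk-neutral agents with private values $v_i\ge0$, drawn from a commonly known joint prior. Each agent sees her own value and submits a bid $b_i\ge0$, possibly using private randomness. A highest bidder wins and pays her bid. Ties are broken by an arbitrary, possibly randomized, function of the bids. In a Bayes-Nash equilibrium, each agent's bid almost surely maximizes her expected utility given her value. Write $\vmax$ and $\bmax$ for the highest value and the highest bid, and $\vwin$ for the winner's value. Then $\WELF=\E[\vwin]$ and $\OPT=\E[\vmax]$, which we assume is finite.

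Fix an equilibrium. We call $\theta_i=(v_i,b_i)$ the \emph{type} of agent $i$. If the values are $k$-wise independent, so are the types. In that case, given almost any type of one agent, the other types are $(k-1)$-wise independent and keep their prior marginals. We discard null sets of types without further comment.

For a type $\theta=(v,b)$ of agent $i$, let $x(\theta)$ be its winning probability and $u(\theta)=(v-b)x(\theta)$ its utility. Define
\[
X_i(t\mid\theta)=\Pr[\,b_j\le t\text{ for all }j\ne i\mid\theta_i=\theta\,],
\qquad
Y(t)=\sum_j\Pr[b_j>t].
\]

\begin{lemma}\label{lem:br}
Every type $\theta=(v,b)$ of agent $i$ has the following properties.
\begin{enumerate}
\item[(a)] $u(\theta)\ge(v-t)^+X_i(t\mid\theta)$ for all $t\ge0$.
\item[(b)] $x(\theta)\ge X_i(t\mid\theta)$ for $t<b$. If $x(\theta)>0$, then $v\ge b$.
\item[(c)] If $v\ge b$, then $t=b$ maximizes $(v-t)X_i(t\mid\theta)$. If $v>b$, then $x(\theta)=X_i(b\mid\theta)$, so the type wins whenever nobody bids strictly more.
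\end{enumerate}
\end{lemma}
\begin{proof}
A bid of zero gives nonnegative utility, and any bid above $t$ wins with probability at least $X_i(t\mid\theta)$. This gives (a) and (b). Part (c) follows from (a) and $x(\theta)\le X_i(b\mid\theta)$.
\end{proof}

We also use two standard bounds. If $N$ counts pairwise independent events and has mean $y$, then $\E[N(N-1)]\le y^2$. The Bonferroni and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:moment}
\Pr[N\ge1]\ge y-\frac{y^2}2
\qquad\text{and}\qquad
\Pr[N=0]\le\frac1{1+y}.
\end{equation}

\section{Warmup: The Bound Without Independence}\label{sec:warmup}

We first prove the bound of \citet{ST13}. We allow the argument to stop at a price $\tau$, so that the revenue and utility above $\tau$ remain available.

\begin{lemma}\label{lem:cover}
Let $\tau\in(0,\infty]$ and $f(v)=\min\{\tau,(1-1/e)v\}$. For any prior,
\[
\E[f(\vmax)]\le\E[\min\{\bmax,\tau\}]+\sum_i\E\Big[\one{b_i\le\tau}\int_0^{f(v_i)}X_i(t\mid\theta_i)\,dt\Big].
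\]
\end{lemma}
\begin{proof}
Fix $t<\tau$. If $f(\vmax)>t$, then either $\bmax>t$, or some agent $i$ has $f(v_i)>t$, bids at most $\tau$, and faces no bid above $t$. Take a union bound and integrate over $t$.
\end{proof}

By Lemma~\ref{lem:br}(a), a type $\theta$ with value $v>s$ satisfies
\begin{equation}\label{eq:log}
\int_0^sX_i(t\mid\theta)\,dt\le u(\theta)\ln\frac v{v-s}.
\end{equation}
For $s\le(1-1/e)v$ this is at most $u(\theta)$. With $\tau=\infty$, Lemma~\ref{lem:cover} therefore bounds $(1-1/e)\OPT$ by revenue plus utility, which is $\WELF$.

\paragraph{Discussion:}
The proof is tight when a high-valued agent loses to bids that are spread continuously over an interval, and that are placed by agents with no margin. Pairwise independence permits either feature near the top of the bid distribution. The next section shows that it does not permit both.

\section{Value Lower Bounds from Pairwise Independence}\label{sec:pairvalues}

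In this section and the next, values are pairwise independent. Let $\eta(t)=(1-Y(t))^+$. This function is nondecreasing and right-continuous, and it tends to $1$. Each opposing bid keeps its prior law given $\theta_i$, so union bounds give
\begin{equation}\label{eq:union}
X_i(t\mid\theta)\ge\eta(t),
\qquad
X_i(t'\mid\theta)-X_i(t\mid\theta)\le Y(t)-Y(t')\quad\text{for }t\le t'.
\end{equation}
For a price $\tau>0$, define
\[
U(v)=\sup_{t\ge0}\,(v-t)^+\eta(t),
\qquad
V(v)=\sup_{t\ge\tau}\,(v-t)^+\eta(t).
\]
Every type with value $v$ has utility at least $U(v)\ge V(v)$. Both functions are convex, nondecreasing and $1$-Lipschitz, and $V$ vanishes on $[0,\tau]$. Let $\xi(z)\in[0,1]$ be the right derivative of $V$ at $z$. We bound both values and revenue in terms of $\xi$.

\begin{lemma}\label{lem:count}
For every $z>\tau$, we have $\sum_i\Pr[b_i>\tau,\ v_i\ge z]\ge1-\xi(z)$.
\end{lemma}
\begin{proof}
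Suppose first that $V(z)>0$. By upper semicontinuity, $(z-t)\eta(t)$ has a largest maximizer $t\in[\tau,z)$. Then $\eta(t)>0$ is a subgradient of $V$ at $z$, so $Y(t)=1-\eta(t)\ge1-\xi(z)$. It suffices to show that every type $\theta=(v,b)$ with $b>t$ has $v\ge z$.

Such a type wins with positive probability, so $v\ge b$. Lemma~\ref{lem:br}(c) gives
\[
(v-b)\big(X_i(b\mid\theta)-X_i(t\mid\theta)\big)\ge(b-t)X_i(t\mid\theta).
\]
By \eqref{eq:union} the same inequality holds with $\eta$ in place of $X_i$. That is, $(v-b)\eta(b)\ge(v-t)\eta(t)$. If $v<z$, then $\eta(b)\ge\eta(t)$ implies $(z-b)\eta(b)\ge(z-t)\eta(t)$, contrary to the choice of $t$.

Now suppose that $V(z)=0$. Then $Y\ge1$ on $[\tau,z)$, so $\sum_i\Pr[b_i\ge z]\ge1$. If almost all types bidding at least $z$ have value at least $z$, we are done. Otherwise, condition on a type with $b\ge z>v$. It almost surely loses, and it loses to an agent whose bid and value are both at least $z$. Pairwise independence and a union bound then show that the sum in the lemma is at least $1$.
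\end{proof}

\begin{lemma}\label{lem:rev}
For every $w\ge\tau$, we have $\E[(\bmax-\tau)^+]\ge\frac12\int_\tau^w(1-\xi(z))^2\,dz$.
\end{lemma}
\begin{proof}
By \eqref{eq:moment}, $\Pr[\bmax>t]\ge(1-\eta(t)^2)/2$. For $y\in(0,1)$ let $t_y=\min\{t\ge\tau:\eta(t)\ge y\}$. Then
\[
\E[(\bmax-\tau)^+]\ge\int_\tau^\infty\int_{\eta(t)}^1y\,dy\,dt=\int_0^1y\,(t_y-\tau)\,dy.
\]
For $s\in[\tau,w]$, the inequality $V(s)\ge y(s-t_y)$ gives $y(t_y-\tau)\ge\int_\tau^s(y-\xi(z))\,dz$. Since $\xi$ is nondecreasing, the best choice of $s$ gives $y(t_y-\tau)\ge\int_\tau^w(y-\xi(z))^+dz$. Integrate over $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}\label{sec:pairproof}

We will choose units in which $\tau=1$. An agent with a high value $v$ who bids at most $1$ must then spend a fraction $a(v)$ of her utility in Lemma~\ref{lem:cover}. We want her to retain $.69v-1.3$, which she does if her utility is at least $R(v)$. Precisely, let $v_0=1.3/.69>1.88$, and for $v\ge v_0$ set
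\[
a(v)=\frac1{v-.57},\qquad R(v)=\frac{.69v-1.3}{1-a(v)},\qquad p(v)=a(v)R(v)=.69-\frac{.2167}{v-1.57}.
\]
Thus $R(v)=.69v-1.3+p(v)$, and $p$ increases from $0$ toward $.69$. The following estimates are checked in the appendix.

\begin{lemma}\label{lem:num}
For $v\ge v_0$,
\[
\ln\frac v{v-1}\le a(v),\qquad p(v)\le.31v-.3,\qquad (.31v+.3)^2-p(v)^2\ge.6(v-1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pair}: the guarantee]
We first choose the price. Call $\tau>0$ \emph{admissible} if $U(v)\ge\tau R(v/\tau)$ for all $v\ge\tau v_0$. Fix $t$ with $\eta(t)\ge.7$. Then $U(v)\ge.7(v-t)$, while $\tau R(v/\tau)\le.69v-.61\tau$. So all large $\tau$ are admissible, and for any $\tau$ a violation requires $v\le70t$.

Let $\tau$ be the infimum of the admissible prices. If $\tau=0$, then $U(v)\ge.69v$ for all $v$, and the agents' utilities alone add up to $.69\,\OPT$. Otherwise, rescale values and bids so that $\tau=1$. By continuity, this price is admissible. Taking a limit point of violations for prices increasing to $1$, we obtain $w\ge v_0$ such that
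\begin{equation}\label{eq:touch}
U(v)\ge R(v)\ \text{ for all }v\ge v_0,\qquad U(w)=R(w).
\end{equation}

\emph{Bids up to $1$.} Let $f(v)=\min\{1,(1-1/e)v\}$. Every type satisfies
\[
u(\theta)\ge\int_0^{f(v)}X_i(t\mid\theta)\,dt+(.69v-1.3)^+.
\]
For $v\le v_0$ this is \eqref{eq:log}. For $v>v_0$ the integral is at most $a(v)u(\theta)$, and $(1-a(v))u(\theta)\ge.69v-1.3$ by \eqref{eq:touch}. Apply this to the types with $b\le1$, and write welfare as revenue plus utility. Lemma~\ref{lem:cover} gives
\[
\WELF\ge\E\big[f(\vmax)+(.69\vmax-1.3)^+\big]+S,
\]
where
\[
S=\E[(\bmax-1)^+]+\sum_i\E\Big[\one{b_i>1}\big(U(v_i)-(.69v_i-1.3)^+\big)\Big].
\]
We have $f(v)+(.69v-1.3)^++.3\ge.69v$ for all $v$. This is immediate if $f(v)=1$, and otherwise $v<1.6$ and $.69v-f(v)\le.06v$. It remains to show that $S\ge.3$.

\emph{Bids above $1$.} Let $\alpha=\min\{1/2,a(w)\}$. We claim that
\[
U(v)-(.69v-1.3)^+\ge\alpha\,U(\min\{v,w\})\qquad\text{for all }v.
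\]
This is clear for $v\le v_0$. For $v_0\le v\le w$, \eqref{eq:touch} makes the left side at least $a(v)U(v)$. For $v\ge w$, it makes the left side at least $p(v)\ge p(w)=a(w)U(w)$.

Next, $U(\min\{v,w\})\ge V(\min\{v,w\})=\int_1^w\xi(z)\one{v\ge z}\,dz$. Lemmas~\ref{lem:count} and~\ref{lem:rev} therefore give
\[
S\ge\int_1^wg(\xi(z))\,dz,\qquad\text{where }g(y)=\tfrac12(1-y)^2+\alpha y(1-y).
\]
Since $\alpha\le1/2$, the function $g$ is convex and nonincreasing on $[0,1]$. Also $\int_1^w\xi=V(w)\le R(w)$. Put $d=w-1-R(w)=.31w+.3-p(w)$, which is at least $.6$ by Lemma~\ref{lem:num}. Jensen's inequality yields
\[
S\ge(w-1)\,g\Big(\frac{R(w)}{w-1}\Big)=\frac{d\,(d+2\alpha R(w))}{2(w-1)}.
\]
If $\alpha=1/2$, this equals $d/2\ge.3$. Otherwise $\alpha R(w)=p(w)$, the numerator is $(.31w+.3)^2-p(w)^2$, and Lemma~\ref{lem:num} again gives $S\ge.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}: the example]
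There is one agent with value $1$, who wins ties, and there are four classes of $m$ weak agents, with $m$ large. A weak agent of class $l$ is either \emph{present}, with value $w_l$, or absent, with value $0$. Put
\[
r=\frac m{m-1},\qquad y_l=r(1-r/2)^{l-1},\qquad\pi_l=\frac{y_l^2}{2r}.
\]
As $m\to\infty$, we have $(\pi_1,\dots,\pi_4)\to(\frac12,\frac18,\frac1{32},\frac1{128})$.

Take four disjoint events of probabilities $\pi_l$. On the $l$-th event class $l$ \emph{leads}, meaning that a uniformly random pair of its members is present. Inside this event take, for each $l'>l$, a subevent of probability $y_ly_{l'}/2$, on which one uniformly random member of class $l'$ is also present. The subevents can be chosen disjoint, because $\sum_{l'>l}y_{l'}\le y_l(2-r)/r\le y_l/r$. Nobody else is ever present.

The numbers $N_l$ of present agents satisfy
\[
\E[N_l]=2\pi_l+\frac{y_l}2\sum_{l'<l}y_{l'}=y_l,\qquad
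\E[N_l(N_l-1)]=\frac{m-1}m\,y_l^2,\qquad
\E[N_lN_{l'}]=y_ly_{l'}\quad(l\ne l').
\]
By symmetry within classes, any two weak agents are independent.

Let $L_l=1-\pi_1-\dots-\pi_l$ and $w_l=1-L_4/L_{l-1}$, so that $1>w_1>\dots>w_4>0$. Let the weak agents bid their values and the other agent bid $0$. A present agent always faces a bid at least as large as her value, so no weak agent can gain. The agent with value $1$ has utility $L_4$. Her only useful deviations are to the bids $w_l$, which give $(1-w_l)L_{l-1}=L_4$. So this is an equilibrium. Here $\OPT=1$, and
\[
\OPT-\WELF=L_4\sum_{l=1}^4\frac{\pi_l}{L_{l-1}}\;\longrightarrow\;\frac{43}{128}\Big(\frac12+\frac14+\frac1{12}+\frac1{44}\Big)=\frac{4859}{16896}>.287.\qedhere
\]
\end{proof}

\section{Value Lower Bounds from $k$-wise Independence}\label{sec:kvalues}

Now let the values be $k$-wise independent. Set
\[
\delta=\frac1{40},\qquad\Lambda=\frac8{\delta^2},\qquad k'=k-2\Lambda-2,\qquad\epsilon=\frac{4^\Lambda\Lambda^{k'}}{k'!},\qquad\kappa=\frac{1+\epsilon}{1-\epsilon}.
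\]
We assume that $k$ is large enough that $k'\ge1$ and $\epsilon\le1/100$. Smaller $k$ are covered in Theorem~\ref{thm:kwise} by enlarging $C$.

Let $\theta'_j=(v'_j,b'_j)$, for $j=1,\dots,n$, be mutually independent types with the same marginals as the $\theta_j$, drawn independently of them. Let $F_j$ be the CDF of $b_j$, and write $B=\prod_jF_j$ and $B_{-i}=\prod_{j\ne i}F_j$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:approx}
Let $J$ be a set of agents, and let $A_j\subseteq A_j^+$ be sets of types with $\sum_{j\in J}\Pr[\theta_j\in A_j^+]\le\Lambda$. Consider the events
\[
\mathcal E_0=\{\theta_j\notin A_j\text{ for all }j\in J\},\qquad
\mathcal E_1=\mathcal E_0\cap\{\theta_j\in A_j^+\text{ for some }j\in J\}.
\]
The probability of each is between $1-\epsilon$ and $1+\epsilon$ times that of the same event for $\theta'$. This remains true after conditioning on the type of one agent outside $J$, and, for $\mathcal E_0$, on the types of two such agents.
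\end{lemma}

To apply the lemma we need the agents who matter to have few rivals. Let
\[
t_1=\min\{t\ge0:\Pr[\bmax\le t]\ge\delta\},\qquad z_0=(1+\delta)t_1.
\]
Call a type \emph{strong} if its value exceeds $z_0$. In this section, assume that strong types occur with positive probability, and let $\beta_0$ be the essential infimum of their bids over all agents. Call a type \emph{competitive} if it is strong or bids more than $\beta_0$.

\begin{lemma}\label{lem:few}
The following statements hold.
\begin{enumerate}
\item[(a)] $\sum_i\Pr[v_i>z_0]\le\Lambda/2$, and $Y(t)\le\Lambda/2$ for $t\ge\beta_0$.
\item[(b)] $B(t)>0$ for $t>\beta_0$.
\item[(c)] Every competitive type $\theta=(v,b)$ of agent $i$ has $v>b$ and $x(\theta)=X_i(b\mid\theta)>0$.
\item[(d)] No two of the $F_j$ share an atom above $\beta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:moment}, $Y(t_1)\le1/\delta$. Lemma~\ref{lem:approx} then gives $X_i(t_1\mid\theta)\ge(1-\epsilon)B(t_1)\ge\delta/\kappa\ge\delta/2$ for every type. For a strong type,
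\[
v\,x(\theta)\ge u(\theta)\ge(v-t_1)\delta/2\ge v\delta^2/4.
\]
So $u(\theta)>0$ and $x(\theta)\ge2/\Lambda$. There is only one winner, so the expected number of strong types is at most $\Lambda/2$. Given a strong type, the opposing bids are still pairwise independent, and \eqref{eq:moment} yields
\[
Y(b)\le1+\sum_{j\ne i}\Pr[b_j>b]\le1/x(\theta)\le\Lambda/2.
\]
Right-continuity of $Y$ completes (a).

If $t>\beta_0$, then with positive probability some agent $i$ has a strong type bidding below $t$. Thus $F_i(t)>0$, and $B_{-i}(t)\ge x(\theta)/(1+\epsilon)>0$ for such a type. This proves (b).

For a type with $b>\beta_0$, pick $t\in(\beta_0,b)$. Then $X_i(t\mid\theta)>0$, so $v\ge b>t$ and $u(\theta)>0$. Hence all competitive types have positive utility, and (c) follows from Lemma~\ref{lem:br}.

Finally, suppose two agents share an atom $b>\beta_0$. By Lemma~\ref{lem:approx}, with positive probability both bid $b$ and nobody bids more. By (c) both would win, which is impossible.
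\end{proof}

By (d), we may discard the types whose bid exceeds $\beta_0$ and is an atom of another agent. Competitive types nearly best respond to independent opponents, in the following sense.

\begin{lemma}\label{lem:near}
Every competitive type $(v,b)$ of agent $i$ satisfies
\begin{align}
(\omega-t)B_{-i}(t)&\le(\omega-b)B_{-i}(b)&&\text{for }t\ge b\text{ and }\omega\le v/\kappa,\label{eq:up}\\
(\kappa v-t)B_{-i}(t)&\le(\kappa v-b)B_{-i}(b)&&\text{for }\beta_0\le t\le b.\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
Write $X=X_i(\cdot\mid\theta)$. By Lemmas~\ref{lem:approx} and~\ref{lem:few}(a), both the values and the increments of $X$ on $[\beta_0,\infty)$ are within a factor $1\pm\epsilon$ of those of $B_{-i}$.

For $t\ge b$, best response gives $(v-t)^+(X(t)-X(b))\le(t-b)X(b)$. Since $\omega-t\le(v-t)^+/\kappa$, we get $(\omega-t)(B_{-i}(t)-B_{-i}(b))\le(t-b)B_{-i}(b)$. This is \eqref{eq:up}.

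For $t\le b$, best response gives $(v-b)(X(b)-X(t))\ge(b-t)X(t)$. Since $\kappa v-b\ge\kappa(v-b)$, we get $(\kappa v-b)(B_{-i}(b)-B_{-i}(t))\ge(b-t)B_{-i}(t)$. This is \eqref{eq:down}.
\end{proof}

We now compare a strong type with the types that outbid it. Let $S_i$ be the closed support of $F_i$, and let $D_i$ be the set of limits of strictly increasing sequences in $S_i$. An opponent who bids outside $D_i$ must have nearly as high a value as the strong type. Inside $D_i$, opposing bids must be sparse.

\begin{lemma}\label{lem:compare}
Let $(w,\beta)$ be a strong type of agent $i$, and let $\omega=w/\kappa^3$.
\begin{enumerate}
\item[(a)] Every type $(v,b)$ of agent $i$ with $b>\beta$ has $\kappa^2v\ge w$.
\item[(b)] Every type $(v,b)$ of an agent $j\ne i$ with $b>\beta$ and $b\notin D_i$ has $\kappa v\ge\omega$.
\item[(c)] On $D_i\cap(\beta,\omega)$, the measure $\sum_{j\ne i}dF_j(t)/F_j(t-)$ is at most $dt/(\omega-t)$.
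\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $r=B_{-i}(\beta)/B_{-i}(b)\in(0,1]$. Inequalities \eqref{eq:up} and \eqref{eq:down} give
\[
(w/\kappa)(1-r)\le b-\beta r\le\kappa v(1-r).
\]
The middle term is positive, so $r<1$ and $w/\kappa\le\kappa v$.

For the other parts, we first show that
\begin{equation}\label{eq:support}
(\omega-t)B_{-i}(t)\le(\omega-s)B_{-i}(s)\qquad\text{whenever }s\in S_i\text{ and }\beta\le s<t<\omega.
\end{equation}
For $s=\beta$ this is \eqref{eq:up}. For $s>\beta$, take types of agent $i$ whose bids exceed $\beta$ and converge to $s$. By (a) their values are at least $\kappa\omega$, so \eqref{eq:up} applies to them. Upper semicontinuity of $B_{-i}$ gives \eqref{eq:support} in the limit.

For (b) we may assume $b<\omega$, since $v>b$. As $b\notin D_i$, there is a largest $s\in S_i$ below $b$, and $s\ge\beta$. As $b$ is not an atom of $F_i$, we have $F_i(s)=F_i(b)$. Cancelling the common opponents of $i$ and $j$ shows that
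\[
r:=\frac{B_{-i}(s)}{B_{-i}(b)}\le\frac{B_{-j}(s)}{B_{-j}(b)}.
\]
Now \eqref{eq:support} for agent $i$ and \eqref{eq:down} for agent $j$ give $\omega(1-r)\le b-sr\le\kappa v(1-r)$. As before, $\omega\le\kappa v$.

For (c), let $I\subseteq(\beta,\omega)$ be an open interval that meets $D_i$, and let $s=\inf(S_i\cap I)\in S_i$. Every point of $D_i\cap I$ lies strictly above $s$. By \eqref{eq:support}, the Stieltjes measure $d\ln B_{-i}$ gives $D_i\cap I$ mass at most $\int_Idt/(\omega-t)$. By outer regularity the same holds for Borel sets $I\subseteq(\beta,\omega)$. In particular no $F_j$ with $j\ne i$ has an atom in $D_i\cap(\beta,\omega)$, so on this set $d\ln B_{-i}$ is the measure in the statement.
\end{proof}

We combine the three parts into a bound on the loss at each bid level. Define
\[
\ell(\omega,t)=\Big(1-\frac{B(t)}{(\omega-t)B'(t)}\Big)^+
\]
if $t<\omega$ and $B'(t)$ exists and is positive, and $\ell(\omega,t)=0$ otherwise. This function lies in $[0,1]$ and is nondecreasing in $\omega$.

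\begin{lemma}\label{lem:rate}
Let $(w,\beta)$ be a strong type, let $\omega=w/\kappa^3$, and let $s\ge\beta$. Then
\[
\sum_j\E\Big[\frac{\one{b_j>s}}{F_j(b_j-)}(\omega-\kappa v_j)^+\Big]\le\int_s^\infty\ell(\omega,t)\,dt.
\]
\end{lemma}
\begin{proof}
Let the strong type belong to agent $i$. By Lemmas~\ref{lem:few}(c) and~\ref{lem:compare}(a,b), only agents $j\ne i$ and bids in $D_i\cap(s,\omega)$ contribute. By Lemma~\ref{lem:compare}(c), we may ignore the Lebesgue-null set on which $B$ is not differentiable.

Let $(v,b)$ be a remaining type of agent $j$. For $\beta_0<t<b$ we have $B(t)/B(b)\le B_{-j}(t)/B_{-j}(b)$, so \eqref{eq:down} gives $(\kappa v-t)B(t)\le(\kappa v-b)B(b)$. Letting $t\uparrow b$ yields $(\kappa v-b)B'(b)\ge B(b)$. Hence $(\omega-\kappa v)^+\le(\omega-b)\,\ell(\omega,b)$. Integrate using Lemma~\ref{lem:compare}(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:kwise}}\label{sec:kproof}

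The constant $e^{-2}$ enters through the following lemma. Its proof, which we include in the appendix, uses only that $B$ is a distribution function.

\begin{lemma}[\citealp{CJLT26}]\label{lem:potential}
For all $s,w\ge0$, we have $\int_s^\infty B(t)\,\ell(w,t)\,dt\le e^{-2}(w-s)^+$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kwise}: the guarantee]
Write
\[
\OPT-\WELF=\int_0^\infty\Pr[\vwin\le z<\vmax]\,dz.
\]
Since $\vwin\ge\bmax$, the integrand is at most $\delta$ for $z<t_1$. So the range $z\le z_0$ contributes at most $2\delta t_1$. Let $\Delta$ be the contribution of $z>z_0$. We will show that
\begin{equation}\label{eq:delta}
\Delta\le\kappa^4\Big(2\delta t_1+e^{-2}\,\E[(\vmax-t_1)^+]\Big)+\kappa(\kappa^4-1)\OPT.
\end{equation}
If strong types have probability zero, then $\Delta=0$. Assume otherwise.

\emph{Passing to independent opponents.} If $\vwin\le z<\vmax$ and $z>z_0$, then a strong type loses. By Lemma~\ref{lem:few}(c) the winner $j$ bids strictly more than that type, so $b_j>\beta_0$. Given $\theta_j$, apply Lemma~\ref{lem:approx} to the event that no opponent bids above $b_j$ and some opponent has value above $z$. Its hypothesis holds by Lemma~\ref{lem:few}(a). Let $W$ be the largest value of a strong type in $\theta'$, or $0$ if there is none, and define $W_{-j}$ in the same way without agent $j$. Integrating over $z$ gives
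\begin{align*}
\Delta&\le(1+\epsilon)\sum_j\E\Big[\one{b_j>\beta_0}\,\one{b'_l<b_j\text{ for all }l\ne j}\,(W_{-j}-v_j)^+\Big]\\
&\le(1+\epsilon)\sum_j\E\Big[\frac{\one{b_j>\max\{\beta_0,b'_{\max}\}}}{F_j(b_j-)}\,(W-v_j)^+\Big].
\end{align*}
The first line uses Lemma~\ref{lem:few}(d) to exclude ties. For the second, multiply by $\one{b'_j<b_j}/F_j(b_j-)$, which has conditional mean one, and then replace $W_{-j}$ by $W$.

Now use $(W-v)^+\le\kappa^3(W/\kappa^3-\kappa v)^++(\kappa^4-1)v$. The second term contributes at most
\[
(1+\epsilon)(\kappa^4-1)\sum_j\E\big[\one{b_j>\beta_0}B_{-j}(b_j)\,v_j\big]\le\kappa(\kappa^4-1)\WELF,
\]
because $B_{-j}(b_j)\le x(\theta_j)/(1-\epsilon)$. For the first term, fix $\theta'$ with $W>0$, and apply Lemma~\ref{lem:rate} to a type attaining $W$, with $s=b'_{\max}$. This term contributes at most $(1+\epsilon)\kappa^3M$, where
\[
M=\int_{\beta_0}^\infty\E\big[\one{b'_{\max}<t}\,\ell(W/\kappa^3,t)\big]\,dt.
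\]

\emph{Removing the conditioning.} Fix $t>\beta_0$. To sample $\theta'$ given $b'_{\max}<t$, first sample it unconditionally, and then redraw each type with bid at least $t$ from its law given a bid below $t$. By Lemma~\ref{lem:compare}(a), a redrawn strong type has at most $\kappa^2$ times the value of the type it replaces. So, given $b'_{\max}<t$, the variable $W/\kappa^3$ is stochastically dominated by the unconditional $v'_{\max}$. Therefore
\[
M\le\E\int_{\beta_0}^\infty B(t)\,\ell(v'_{\max},t)\,dt\le\frac{\delta t_1}{1-\epsilon}+e^{-2}\,\E[(v'_{\max}-t_1)^+].
\]
Here we used $B(t)\le\delta/(1-\epsilon)$ for $\beta_0<t<t_1$, and Lemma~\ref{lem:potential} for $t\ge t_1$. For $z\ge z_0$, Lemmas~\ref{lem:approx} and~\ref{lem:few}(a) give $\Pr[v'_{\max}>z]\le\Pr[\vmax>z]/(1-\epsilon)$. Hence
\[
\E[(v'_{\max}-t_1)^+]\le\delta t_1+\frac{\E[(\vmax-t_1)^+]}{1-\epsilon},
\]
and \eqref{eq:delta} follows.

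\emph{Paying for the low range.} Since $\vmax\ge\bmax$, we have $\E[\min\{\vmax,t_1\}]\ge(1-\delta)t_1$. Also $4\delta\le e^{-2}(1-\delta)$. Thus $4\delta t_1+e^{-2}\E[(\vmax-t_1)^+]\le e^{-2}\OPT$, and
\[
\OPT-\WELF\le\big(\kappa^4e^{-2}+\kappa(\kappa^4-1)\big)\OPT=\big(e^{-2}+O(\epsilon)\big)\OPT.
\]
Finally, $\epsilon\le4^\Lambda\Lambda^kk^{2\Lambda+2}/k!$, and $\Lambda$ is an absolute constant.
\end{proof}

For the matching examples we keep the bid distributions of the strong agent and of the highest weak agent from the worst case of \citet{JL23}. We alter the law of the number of weak agents, without changing its first $k$ moments, so that lower values rationalize the same bids.

\begin{proof}[Proof of Theorem~\ref{thm:kwise}: the examples]
For $s\in[1,2]$, define the increasing functions
\[
b(s)=1-s^2e^{2-2s},\qquad H(s)=\frac{s^2}4,\qquad L(s)=\frac{4e^{-2}}{1-b(s)}.
\]
One agent has value $1$ and wins ties. She bids at most $b(s)$ with probability $H(s)$, with an atom at $b(1)=0$. There are also $m$ weak agents.

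Let $c_0>0$ be a small absolute constant, and let $m$ be large in terms of $k$. Put
\[
h(y)=\frac{c_0\,y^{k+1}}{(k+1)!},\qquad G(y)=(1-y/m)^m+h(y).
\]
On $[0,1]$, the function $h$ and its first three derivatives are bounded by $c_0$. Hence $G$ is close to $e^{-y}$ in $C^3[0,1]$, uniformly in $k$. In particular $G$ is decreasing, and $G(\lambda)=4e^{-2}$ for a unique $\lambda\in(0,1)$.

\emph{The prior.} Let the number $N$ of present weak agents have generating function $\E[z^N]=G(\lambda(1-z))$. This is the binomial law with parameters $m$ and $\lambda/m$, with the probability of each $j\le k+1$ changed by at most $c_0\lambda^{k+1}/j!$. For large $m$ that binomial probability is at least $\lambda^j/(3\,j!)$, so we do obtain a probability distribution. Given $N$, the present agents form a uniformly random set. The first $k$ factorial moments of $N$ are binomial, so any $j\le k$ given agents are all present with probability $(\lambda/m)^j$. Presence is therefore $k$-wise independent.

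An absent agent has value $0$ and bids $0$. A present agent independently draws a rank $y$, uniform on $[0,\lambda]$, and defines $s$ by $L(s)=G(y)$. She bids $b(s)$ and has value
\[
\varphi(s)=b(s)+\frac{(1-b(s))(s-1)}{1+\rho(s)(s-1)},\qquad\text{where }\rho(s)=\frac{G(y)G''(y)}{G'(y)^2}.
\]
The values are $k$-wise independent. If $\rho$ were identically $1$, then $\varphi$ would be $\varphi_0(s)=1-se^{2-2s}$. This function is below $1$ and has derivative at least $3e^{-2}$. For small $c_0$ and large $m$, the function $\rho$ is close to $1$ in $C^1[1,2]$. So $\varphi$ is also strictly increasing and below $1$.

\emph{Equilibrium.} No weak agent bids above $b(s)$ with probability $G(y)=L(s)$. The agent with value $1$ is thus indifferent among all bids in $[0,b(2)]$. Given that a weak agent is present, and whatever her rank, no other weak agent bids above $b(s)$ with probability
\[
\E\big[N(1-y/\lambda)^{N-1}\big]/\E[N]=-G'(y).
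\]
So a bid $b(s)>0$ wins with probability $q(s)=-H(s)G'(y)$. Using $L'/L=2(s-1)/s$, we compute
\[
\frac{q'(s)}{q(s)}=\frac2s\big(1+\rho(s)(s-1)\big),\qquad\varphi(s)=b(s)+\frac{b'(s)q(s)}{q'(s)}.
\]
The derivative of $(v-b(s))q(s)$ is therefore $q'(s)(v-\varphi(s))$. Since $\varphi$ is increasing, the prescribed bid is optimal in $(0,b(2)]$. A weak agent who bids zero loses, and nobody gains by bidding above $b(2)$.

\emph{Welfare.} We have $\OPT=1$ and $\OPT-\WELF=\int_1^2(1-\varphi)HL'\,ds$. Since $(1-\varphi_0)HL'=2e^{-2}(s-1)$,
\begin{equation}\label{eq:gain}
\OPT-\WELF=e^{-2}+\int_1^2\frac{(1-b)(s-1)^2HL'}{s\,(1+\rho(s-1))}\,(\rho-1)\,ds.
\end{equation}
Let $m\to\infty$, so that $G\to e^{-y}+h$ in $C^3[0,1]$. In the limit, $G'^2\le e^{-2y}$ and
\[
GG''-G'^2=e^{-y}(h''+2h'+h)+hh''-h'^2\ge e^{-y}h''.
\]
Thus $\rho-1\ge h''(y)=c_0y^{k-1}/(k-1)!\ge0$. For $s\in[1.2,1.5]$ we have $e^{-y}\le L(1.5)<.66$, so $y\ge1/3$. On this interval, the coefficient of $\rho-1$ in \eqref{eq:gain} is at least a positive absolute constant. The limiting loss therefore exceeds $e^{-2}$ by at least $c^k/k!$, for an absolute constant $c>0$.
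\end{proof}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
The derivative of $1/(v-.57)-\ln\frac v{v-1}$ has the sign of $.3249-.14v$. So this function first increases and then decreases to its limit $0$. At $v=1.88$ it exceeds $.763-.760>0$. This proves the first inequality.

For $\mu>0$, the AM--GM inequality gives $p(v)\le.69-2\sqrt{.2167\mu}+\mu(v-1.57)$. Taking $\mu=.31$ gives $p(v)\le.31v-.315$, which proves the second inequality. Taking $\mu=.13$ gives $0\le p(v)\le.13v+.151$. Hence
\[
(.31v+.3)^2-p(v)^2-.6(v-1)\ge.0792v^2-.45326v+.667199.
\]
The discriminant of this quadratic is less than $.206-.211<0$, which proves the third inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
After conditioning on at most two agents outside $J$, the types in $J$ are $(k-2)$-wise independent with their prior marginals. Let $p_j=\Pr[\theta_j\in A_j]$. Call $j$ \emph{heavy} if $p_j>1/2$, and \emph{light} otherwise. There are at most $2\Lambda$ heavy agents, so the probability that all of them avoid their sets is exactly the product value. If it is zero, then $\mathcal E_0$ has probability zero under both laws. Otherwise condition on this event. The light agents remain $k'$-wise independent with their prior marginals.

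Let $e_r$ be the $r$-th elementary symmetric polynomial in the light $p_j$. By the Bonferroni inequalities, the probability that all light agents avoid their sets lies between $\sum_{r<k'}(-1)^re_r$ and $\sum_{r\le k'}(-1)^re_r$. So does the product of the light $1-p_j$. The two quantities thus differ by at most $e_{k'}\le\Lambda^{k'}/k'!$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, the product is at least $4^{-\Lambda}$. This proves the claim for $\mathcal E_0$.

Partition $\mathcal E_1$ according to the first $j\in J$ with $\theta_j\in A_j^+$. The $j$-th part requires $\theta_j\in A_j^+\setminus A_j$, that earlier agents $l$ avoid $A_l^+$, and that later agents $l$ avoid $A_l$. Condition on $\theta_j$, apply the claim for $\mathcal E_0$ to $J\setminus\{j\}$, and sum over the parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Following \citet{CJLT26}, let
\[
\Phi(y)=e^{-2}\quad\text{for }0\le y\le e^{-2},\qquad
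\Phi(y)=\frac{y\ln(1/y)}{4-\ln(1/y)}\quad\text{for }e^{-2}\le y\le1.
\]
On the second interval, $\Phi'(y)=-\big(\frac{2-\ln(1/y)}{4-\ln(1/y)}\big)^2$. So $\Phi$ is continuously differentiable and nonincreasing, takes values in $[0,e^{-2}]$, and satisfies $y\le\Phi(y)+2y\sqrt{-\Phi'(y)}$ on $[0,1]$.

Assume $s<w$, as otherwise the integral is zero. The function $\Psi(t)=(w-t)\Phi(B(t))$ is nonincreasing on $[s,w]$. Wherever $t<w$ and $B'(t)$ exists and is positive, the AM--GM inequality gives
\[
B-\frac{B^2}{(w-t)B'}\le\Phi(B)-(w-t)\Phi'(B)B'=-\Psi'(t).
\]
Hence $B(t)\ell(w,t)\le-\Psi'(t)$ almost everywhere on $[s,w]$. The integral is therefore at most $\Psi(s)-\Psi(w)\le e^{-2}(w-s)$.
\end{proof}

\end{document}
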